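\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\past}{\mathbf{P}}
\newcommand{\ptl}{\mathbf{LTL}[\past]}
\newcommand{\tfFL}{\mathcal{T}^{\mathsf{F}}_{\blacktriangleleft}}
\newcommand{\tfFR}{\mathcal{T}^{\mathsf{F}}_{\blacktriangleright}}
\newcommand{\eos}{\textnormal{\textsc{eos}}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\ffn}{\mathrm{ffn}}

\title{Leftmost Hard Attention: A Tale of First Occurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\centering
\emph{``\dots\ but for the formation of the first link on one memorable day.''}\\
Charles Dickens, \emph{Great Expectations}
\end{quote}

\begin{abstract}
\citet{jerad} proved that future-masked transformers with leftmost unique hard attention recognize exactly the languages of $\ptl$, the temporal logic whose only temporal operator is ``at some earlier position.''
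Existing proofs enumerate the vectors that a transformer can compute and then simulate its layers.
We give a simpler proof that does neither.
It rests on one observation: whatever the weights, layer $\ell$ can attend only to a position at which some subsequence of length at most $\ell$ is completed for the first time.
The output therefore depends only on the order in which short subsequences first appear, and a fixed family of formulas expresses that order.
The proof is self-contained.
It also gives the separation from rightmost attention and an exact description of what $L$ layers can recognize.
\end{abstract}

\section{Introduction}

A unique hard attention head reads one position of maximal score, so it needs a rule for ties.
Under strict future masking, the rule determines what a transformer can recognize.
Rightmost tiebreaking gives all of linear temporal logic \citep{yang}.
Leftmost tiebreaking gives exactly the weaker fragment $\ptl$.
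This is the main theorem of \citet{jerad}, and it is the theorem we reprove.\footnote{Appendix~\ref{app:related} describes the earlier proofs and the sources of the ideas used here.}

The work lies in passing from a transformer to a formula.
\citet{jerad} do so once through the programming language B-RASP and once through ordered sets of representations.
The most direct proof we know is that of \citet[Prop.~13 and the remark after it]{bcl}.
All three follow the same plan: show that finitely many vectors can occur, describe those vectors by formulas, and express the selection of the best-scoring position in logic, one layer after another.

We ask instead \emph{where} a head can attend.
The answer is a set of positions of bounded size that is determined by the input and the number of the layer.
Once this is known, the layers need no simulation.
Our proof uses a single fact about scores, namely that equal vectors receive equal scores.
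It uses the same formulas for every $L$-layer transformer, and the weights only choose a Boolean combination of them.
Table~\ref{tab:proofs} compares the arguments.
The complete proof of both directions is in Appendix~\ref{app:main} and invokes no outside result.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lccl}
\toprule
Proof & Enumerates vectors & Simulates layers & Other ingredients\\
\midrule
\citet[App.~C]{jerad} & yes & yes & B-RASP, unary normal forms\\
\citet[App.~D]{jerad} & yes & yes & normal form, ordered subsets\\
\citet{bcl} & yes & yes & none\\
This paper & no & no & first occurrences of subsequences\\
\bottomrule
\end{tabular}
\caption{Proofs that leftmost hard attention can be expressed in $\ptl$.}
\label{tab:proofs}
\end{table}

\section{Transformer Idealization}\label{sec:model}

Fix a finite, non-empty alphabet $\Sigma$.
An input $w=w_1\cdots w_T\in\Sigma^*$ is followed by a marker $w_{T+1}=\eos\notin\Sigma$.
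An $L$-layer transformer computes vectors $x_t^{(0)},\dots,x_t^{(L)}$ at each position $t$.

\paragraph{No positional encodings.}
The embedding $x_t^{(0)}$ is a function of $w_t$ alone.

\paragraph{Strictly masked leftmost attention.}
Layer $\ell$ has one or more heads, each with a real-valued scoring function.
At a position $t>1$, a head \textbf{attends to} the least $s<t$ that maximizes $\score(x_t^{(\ell-1)},x_s^{(\ell-1)})$, and it returns $x_s^{(\ell-1)}$.
At position $1$ it attends to nothing and returns a fixed default.

\paragraph{General transformers.}
The vector $x_t^{(\ell)}$ is a function, fixed for the layer, of $x_t^{(\ell-1)}$ and what the heads return.
The input is accepted if $x_{T+1}^{(L)}$ lies in a fixed set $F$.
In a \textbf{general} transformer, $F$ and all these functions are arbitrary.
This covers layer normalization, exact real arithmetic, and rounding.

\paragraph{Standard transformers.}
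A \textbf{standard} transformer has the layers of \citet{yang}.
Each has one head, a bilinear score, and default $0$.
If the head returns $y$, then
\[
x_t^{(\ell)}=c+\ffn(c),\qquad c=x_t^{(\ell-1)}+Vy,
\]
where $V$ is linear and $\ffn$ is a two-layer ReLU network.
The set $F$ has the form $\{x\mid\theta^\top x>0\}$.
As in \citet{jerad}, $\tfFL$ is the class of finite-precision standard transformers, and $\tfFR$ is its counterpart with rightmost tiebreaking.
We need the number format only to represent the integers from $-2$ to $2$.

\section{The Ghost of Subsequences Past}

We first explain the argument informally.

\subsection{Separation}

In the first layer, all occurrences of a symbol $a$ carry the same vector.
They tie in every head, so only the first $a$ can be selected.
Hence the first layer reads at most $|\Sigma|$ positions, and these cut the input into blocks.

Two occurrences of $a$ in the same block have the same readable positions to their left, so their vectors are still equal after the first layer.
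The second layer can therefore select only the first $a$ of a block.
That is either the first $a$ of the input or, for some symbol $b$, the first $a$ after the first $b$.
The latter is the position that first completes the subsequence $ba$.
Each further layer allows one more symbol in the subsequence.

The string $(ab)^L$ already contains every subsequence over $\{a,b\}$ of length at most $L$.
An $L$-layer transformer thus never attends to an $a$ appended to it.
Rightmost attention, in contrast, reads the last symbol with a constant score.

\begin{theorem}[Informal]
Under future masking, rightmost attention can tell whether the input ends in $a$, and leftmost attention cannot.
\end{theorem}

\subsection{Characterization}

Input positions that no head attends to can be deleted.
To spell out what remains, it is enough to know which short subsequences occur and in what order they are first completed.
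A formula of $\ptl$ can make each such comparison.

\begin{theorem}[Informal]
An $L$-layer leftmost transformer sees only the order in which the subsequences of length at most $L$ first appear.
Its language is therefore definable in $\ptl$.
\end{theorem}

\section{Linear Temporal Logic}

Formulas of $\ptl$ are built from atoms $\pi_a$ ($a\in\Sigma$) using $\neg$, $\land$, and the past operator $\past$, which \citet{jerad} write as a diamond.
We use $\lor$, $\top$, and $\bot$ as abbreviations.
At a position $t\in\{1,\dots,T+1\}$, the connectives have their usual meaning, and
\begin{itemize}
\item $w,t\models\pi_a$ if and only if $w_t=a$;
\item $w,t\models\past\psi$ if and only if $w,s\models\psi$ for some position $s<t$.
\end{itemize}
A formula $\psi$ \textbf{defines} the language $\{w\mid w,T+1\models\psi\}$.

\section{Landmarks}\label{sec:landmarks}

Fix an input $w$.
For $u\in\Sigma^*$, let $f(u)$ be the position at which $u$ is first completed as a subsequence of $w$.
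With $\min\emptyset=\infty$, this is
\begin{equation}\label{eq:f}
f(\varepsilon)=0,\qquad f(ua)=\min\{t>f(u)\mid w_t=a\}.
\end{equation}
The \textbf{$\ell$-landmarks} of $w$ are the positions in
\[
M_\ell=\{f(u)\mid 1\le|u|\le\ell\}\setminus\{\infty\}.
\]
Thus $\emptyset=M_0\subseteq M_1\subseteq\cdots$.
The following two lemmas hold for every general transformer.

\begin{lemma}[Deletion]\label{lem:deletion}
Suppose that, on $w$, layers $1,\dots,\ell$ attend only to positions in a set $M$.
Let $z$ be the string formed by the symbols at the positions of $M$ before $t$.
Then $x_t^{(\ell)}$ equals the layer-$\ell$ vector computed at the last position of the string $zw_t$.
\end{lemma}

\begin{lemma}[Landmarks]\label{lem:landmarks}
Layer $\ell$ attends only to $\ell$-landmarks.
\end{lemma}

For example, $w=aaababba$ has $M_1=\{1,4\}$ and $M_2=\{1,2,4,5,6\}$.
Every two-layer transformer therefore gives the same answer on $w$ as on $aabab$.

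\section{$\tfFL$ Is Equivalent to $\ptl$}

For $u,v\in\Sigma^*$ and $a\in\Sigma$, define
\begin{equation}\label{eq:formulas}
\sigma_\varepsilon=\top,\qquad
\sigma_{ua}=\past(\sigma_u\land\pi_a),\qquad
\rho_{ua,v}=\past(\sigma_u\land\pi_a\land\neg\sigma_v).
\end{equation}
The formula $\sigma_u$ says that $u$ has appeared as a subsequence.
The formula $\rho_{u,v}$ says that $u$ has appeared and that $v$ did not appear before it.
Let $R_L$ be the finite set of formulas $\rho_{u,v}$ with $1\le|u|,|v|\le L$.
The equivalence consists of two theorems, proved with the lemmas in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:upper}
For every $L$-layer general transformer and every set $F$ of vectors, there is a Boolean combination $\psi$ of atoms and formulas in $R_L$ such that, for all $w$ and $t$,
\[
x_t^{(L)}\in F\iff w,t\models\psi.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every formula $\psi$ of $\ptl$, there is a transformer in $\tfFL$ with an output coordinate that, for all $w$ and $t$, equals $1$ if $w,t\models\psi$ and $0$ otherwise.
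\end{theorem}

Taking $t=T+1$ gives the result of \citet{jerad}.

\begin{theorem}[Main theorem]\label{thm:main}
A language is recognized by a transformer in $\tfFL$ if and only if it is defined by a formula of $\ptl$.
\end{theorem}

Taking $t=T$ gives the same equivalence when both formalisms are read out at the last symbol of a non-empty input.

\section{Further Descriptions of $\tfFL$}\label{sec:further}

The corollaries below are proved in Appendix~\ref{app:corollaries}.
The first two are results of \citet{jerad}.

\begin{corollary}\label{cor:separation}
If $|\Sigma|\ge2$, then $\tfFR$ recognizes strictly more languages than $\tfFL$.
\end{corollary}

A deterministic finite automaton is \textbf{partially ordered} if it never returns to a state it has left.

\begin{corollary}\label{cor:pofa}
Every general transformer is equivalent to a partially ordered automaton.
\end{corollary}

The third shows that Theorem~\ref{thm:upper} is exact for each number of layers.

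\begin{corollary}\label{cor:layers}
For $L\ge1$, the languages of $L$-layer general transformers are exactly those defined by Boolean combinations of formulas in $R_L$.
\end{corollary}

\section{Discussion and Conclusion}

The weights of a leftmost transformer decide what it does with the landmarks, but they cannot make it attend anywhere else.
This accounts both for the equivalence with $\ptl$ and for the gap to rightmost attention.

\paragraph{Formula depth.}
The formulas of \citet{jerad} nest two past operators for each attention step.
Those of Theorem~\ref{thm:upper} have nesting depth at most $L+1$ in total.

\paragraph{B-RASP.}
Their equivalence with future-masked leftmost B-RASP follows as well.
Each operation of such a program is one layer of a general transformer whose vectors hold the bits computed so far.
For an attention operation, the score is the score predicate.
The new bit is the value predicate if the head attends to a position of score $1$, and the default predicate otherwise.
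Conversely, $\past\psi$ is the operation with score $\psi$, value $1$, and default $0$.

\paragraph{Soft attention and duality.}
\citet{li} show that their fixed-precision, strictly future-masked soft-attention transformers also recognize exactly the languages of $\ptl$.
Together with Theorem~\ref{thm:main}, this gives the equivalence with soft attention noted by \citet{jerad}.
Reversing the order of positions gives the dual of Theorem~\ref{thm:main}, for past masking, rightmost tiebreaking, and the future operator.

\section*{Limitations}

The main theorem is due to \citet{jerad}, and Theorem~\ref{thm:lower} uses a standard construction.
Our contribution is the proof of the other direction through Lemma~\ref{lem:landmarks}.
We obtain the Boolean combination from a truth table, which can be very large, so we do not recover the singly exponential size bound of \citet{bcl}.
Like the original theorem, our results concern transformers without positional encodings and say nothing about learning.

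\appendix

\section{Related Work}\label{app:related}

\paragraph{Earlier proofs.}
The first proof of \citet{jerad} relies on the translations between transformers and B-RASP, and on the normal forms for B-RASP, of \citet{yang}.
Their direct proof observes that a leftmost head never selects a repeated \emph{vector}, and it tracks the order in which the vectors of each layer first occur.
That observation is also the last step of our proof of Lemma~\ref{lem:landmarks}.
What we add is that the positions at which a new vector can occur are confined to a set that can be read off the input.
\citet{bcl} translate each layer directly into temporal logic, ranging over the finite set of possible vectors.
They note that only $\past$ is needed in the future-masked leftmost case.

\paragraph{Subsequences and rankers.}
The combinatorial objects we use are classical.
\citet{bf} characterize the $\mathcal{R}$-trivial languages by the order in which subsequences of bounded length appear.
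The positions $f(u)$ are those reached by the right-moving turtle programs of \citet{stv}.
\citet{wi} call such programs rankers and describe two-variable logic through their relative order.
Lemma~\ref{lem:landmarks} brings this point of view to attention.
Deleting positions that witness nothing is familiar from small-model arguments in temporal logic \citep{sc}.

\paragraph{From formulas to transformers.}
Storing each subformula in a coordinate of its own is the method of \citet{barcelo}, \citet{yang}, and \citet{li}.
We write out the case we need.

\paragraph{Soft attention.}
\citet{nowak} prove an $\mathcal{R}$-trivial upper bound for a variant of soft attention by wreath products, and they show that it depends on how the arithmetic is modeled.
\citet{henry} start from the theorem of \citet{li} and bound the input length needed to distinguish two fixed-precision soft-attention transformers.
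One of their bounds depends only on depth, precision, and alphabet size, which is close in spirit to Lemma~\ref{lem:landmarks}.

\section{Proof of the Equivalence of $\tfFL$ and $\ptl$}\label{app:main}

\subsection{$\tfFL$ as $\ptl$}

\begin{proof}[Proof of Lemma~\ref{lem:deletion} (deletion)]
Delete every position except $t$ and the members of $M$ before $t$.
Any position that a surviving position attended to in layers $1,\dots,\ell$ also survives.
A leftmost maximizer remains one when other candidates are removed.
So, by induction on the layer, every surviving position attends to the same positions and computes the same vectors as before, up to layer $\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:landmarks} (landmarks)]
By induction, we may assume that layers $1,\dots,\ell-1$ attend only to $M_{\ell-1}$; for $\ell=1$ this is vacuous.
Suppose that a head of layer $\ell$ attends to $t$, and let $a=w_t$.
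Masking gives $t\le T$, so $a\in\Sigma$.

Among the strings $u$ with $|u|<\ell$ and $f(u)<t$, which include $\varepsilon$, choose one with $f(u)$ largest.
Let $s=f(ua)$.
By \eqref{eq:f}, we have $f(u)<s\le t$ and $w_s=a$.
By the choice of $u$, no member of $M_{\ell-1}$ lies in $[s,t)$.
Thus $s$ and $t$ carry the same symbol and have the same $(\ell-1)$-landmarks before them, and Lemma~\ref{lem:deletion} gives
\[
x_s^{(\ell-1)}=x_t^{(\ell-1)}.
\]
The head therefore gives $s$ and $t$ the same score.
Since $s\le t$ and ties go to the left, $t=s=f(ua)\in M_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:f}, \eqref{eq:formulas}, and induction on $|u|$, the formula $\sigma_u$ holds at $t$ exactly when $f(u)<t$.
Hence the least position satisfying $\sigma_u\land\pi_a$ is $f(ua)$, and $\neg\sigma_v$ holds exactly at the positions up to $f(v)$.
It follows that, for non-empty $u$,
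\begin{equation}\label{eq:rho}
w,t\models\rho_{u,v}\iff f(u)<t\ \text{ and }\ f(u)\le f(v).
\end{equation}

Now suppose we know only the truth values at $t$ of the atoms and the formulas in $R_L$.
By \eqref{eq:rho}, the formulas $\rho_{u,u}$ tell us which positions $f(u)$ lie before $t$, and the formulas $\rho_{u,v}$ tell us their order, including which of them coincide.
The symbol at $f(u)$ is the last symbol of $u$.
So we know the string $z$ formed by the $L$-landmarks before $t$.
The atoms tell us $w_t$, which is $\eos$ if none of them holds.
By Lemmas~\ref{lem:landmarks} and~\ref{lem:deletion}, the string $zw_t$ determines $x_t^{(L)}$.

Whether $x_t^{(L)}\in F$ is thus a Boolean function of these finitely many truth values, the same function for all $w$ and $t$.
Let $\psi$ express that function.
\end{proof}

\subsection{$\ptl$ as $\tfFL$}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
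Use a coordinate $x[\mathrm{one}]$ and, for each subformula $\phi$ of $\psi$, a coordinate $x[\phi]$ with unit vector $e_\phi$.
The embedding sets $x[\mathrm{one}]=1$, sets each atom to its truth value, and sets all other coordinates to $0$.
Take the non-atomic subformulas $\phi$ in order of size.
For each, one layer adds the truth value of $\phi$ to $x[\phi]$ and changes nothing else.
\begin{itemize}
\item Case $\phi=\neg\chi$. Take $V=0$ and $\ffn(x)=\mathrm{ReLU}(1-x[\chi])\,e_\phi$.
\item Case $\phi=\chi\land\chi'$. Take $V=0$ and $\ffn(x)=\mathrm{ReLU}(x[\chi]+x[\chi']-1)\,e_\phi$.
\item Case $\phi=\past\chi$. Take $\ffn=0$, $\score(x,y)=x[\mathrm{one}]\,y[\chi]$, and $Vy=y[\chi]\,e_\phi$.
The layer adds $\max_{s<t}x_s[\chi]$ at $t>1$ and $0$ at $t=1$, which is the truth value of $\past\chi$.
\end{itemize}
In the first two cases the score is $0$.
Every number involved is an integer between $-2$ and $2$, so finite precision suffices.
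The required coordinate is $x[\psi]$, and $\theta=e_\psi$ gives the accepting set.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proofs of the Further Descriptions}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
The construction for Theorem~\ref{thm:lower} works with either tiebreaking rule.
With Theorem~\ref{thm:upper}, this shows that every language of $\tfFL$ is a language of $\tfFR$.

Let $a\ne b$ be symbols.
A rightmost head with score $0$ attends from $T+1$ to $T$ and can copy the bit ``$w_T=a$,'' so $\tfFR$ recognizes $\Sigma^*a$.
On the other hand, every string over $\{a,b\}$ of length at most $L$ is a subsequence of $(ab)^L$.
Hence $(ab)^L$ and $(ab)^La$ have the same $L$-landmarks.
By Lemmas~\ref{lem:landmarks} and~\ref{lem:deletion}, an $L$-layer leftmost transformer accepts both or neither, so it does not recognize $\Sigma^*a$.
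\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pofa}]
Let the states be the subsets of $R_L$, with $\emptyset$ initial.
Call $u$ \emph{seen} in a state if $u=\varepsilon$ or the state contains $\rho_{u,u}$.
On reading $a$, add every $\rho_{ua,v}\in R_L$ for which $u$ is seen and $v$ is not.
By \eqref{eq:rho}, $\rho_{u,u}$ is equivalent to $\sigma_u$.
So, by \eqref{eq:formulas} and induction on $t$, the state after $w_1\cdots w_{t-1}$ is the set of formulas in $R_L$ that hold at $t$.
No atom holds at $T+1$, so by Theorem~\ref{thm:upper} the last state determines acceptance.
States only grow, so the automaton is partially ordered.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:layers}]
One inclusion is Theorem~\ref{thm:upper} at $t=T+1$.
For the other, let each vector hold the current symbol and all bits computed so far.

Layer $\ell<L$ has a head for each string $ua$ of length $\ell$.
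It scores a position by the truth value there of $\sigma_u\land\pi_a$.
Then $\sigma_{ua}$ holds exactly when this head attends to a position satisfying $\sigma_u\land\pi_a$, and the layer records this bit.

Layer $L$ has a head for each $\rho_{ua,vb}\in R_L$.
It scores a position by the truth value there of $(\sigma_u\land\pi_a)\lor(\sigma_v\land\pi_b)$.
At $t$, it attends to $\min\{f(ua),f(vb)\}$ if this is less than $t$, and otherwise no earlier position has score $1$.
By \eqref{eq:rho}, $\rho_{ua,vb}$ holds exactly when the head attends to a position satisfying $\sigma_u\land\pi_a$.
The layer records these bits, and $F$ evaluates the given Boolean combination.
\end{proof}

\end{document}
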